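# ON THE NECESSITY OF UNDERSMOOTHING IN THE GUMBEL LAW FOR LOCAL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A confidence strip for a regression function is often obtained from a limit law for the maximal deviation. To make the bias negligible one then smooths too little, and the strip comes out wider than the best rate of estimation would suggest. We ask whether another estimator, linear or not, could obey the same limit law without this loss. The answer depends on how far away the observations used at a given point may lie.

Let $(\xi_i,\eta_i)$, $i\le n$, be independent copies of $(\xi,\eta)$, where $\eta$ has density $f$ on $[0,1]$. Write $R(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $\xi$ given $\eta=x$. Fix an integer $p\ge1$ and a number $K\ge3$. We consider two classes of distributions.

* $\mathcal M_p$ is defined by $R\in C^p$, $\|R\|_{(p)}:=\max_{0\le i\le p}\sup|R^{(i)}|\le K$, and
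$$f,\sigma\ge 1/K,\qquad |f'|,|\sigma'|\le K,\qquad E\big(e^{|\xi-R(\eta)|/K}\mid\eta\big)\le K.$$
* $\mathcal N_p\subset\mathcal M_p$ consists of those members for which $\eta$ is uniform and $\varepsilon=\xi-R(\eta)$ is standard normal and independent of $\eta$.

The lower bounds will be proved in the smaller class and the upper bounds in the larger one.

Throughout, $a_n$ are integers with $n^\alpha\le a_n\le n^\beta$ for some $0<\alpha<\beta<1$. A *procedure* consists of an estimator $T_n(x)$ and a normalizing statistic $S_n(x)$ such that, for some constant $C_*$,

$$C_*^{-1}\sqrt{a_n/n}\le S_n(x)\le C_*\sqrt{a_n/n}.\tag{1}$$

If (1) holds only with probability tending to 1, we truncate $S_n$. The suprema below are assumed measurable. Put $u_n(y)=\sqrt{2\log a_n-\log\log a_n+y}$. The limit law in question is

$$P\left(\sup_{0\le x\le1}\frac{|T_n(x)-R(x)|}{S_n(x)}\le u_n(y)\right)\to G(y):=\exp\left(-\frac{e^{-y/2}}{\sqrt\pi}\right)\quad\text{for every }y.\tag{2}$$

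Major [13] cut $[0,1]$ into $a_n$ equal cells and averaged the responses in each. He proved (2) for the resulting step function, assuming one bounded derivative and $\alpha>1/3$. Assuming two derivatives and $\alpha>1/5$, he proved it for the polygon $\bar R_n$ that interpolates the cell means at the midpoints. We continue this polygon linearly to 0 and 1. Limit laws of Bickel–Rosenblatt type [2] also take the form (2), since their different centering can be absorbed in $S_n$.

A procedure has *range* $m_n$, where $1\le m_n\le a_n$, if $T_n(x)$ and $S_n(x)$ use only those responses $\xi_i$ for which $|\eta_i-x|\le m_n/a_n$. They may depend on these responses, and on all the $\eta_i$, in any way. Major's procedures have range at most 2.

The results are expressed in terms of

$$\kappa_n=\left(\frac{n\log n}{a_n^{2p+1}}\right)^{1/2}.$$

This is the order $a_n^{-p}$ of the bias, divided by the scale $\sqrt{a_n/(n\log n)}$ of the fluctuations in (2). The strip given by (2) has width of order

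$$\psi_n\left(\frac{\log n}{\kappa_n}\right)^{1/(2p+1)},\qquad \psi_n=\left(\frac{\log n}{n}\right)^{p/(2p+1)},\tag{3}$$

where $\psi_n$ is the minimax rate in the supremum norm. The usual undersmoothing condition is $\kappa_n\to0$. Our first theorem says that no procedure of short range can dispense with it.

**THEOREM 1.** *If a procedure of range $m_n=O(\log n)$ satisfies (2) uniformly on $\mathcal N_p$, then $\kappa_n\to0$. Conversely, if $p\le2$ and $\kappa_n\to0$, then $\bar R_n$, normalized by the interpolated standard errors of the cell means, satisfies (2) uniformly on $\mathcal M_p$.*

For procedures of such range and uniform convergence, the exact forms of the conditions $\alpha>1/3$ and $\alpha>1/5$ are therefore $a_n^3/(n\log n)\to\infty$ and $a_n^5/(n\log n)\to\infty$.

Next we allow any range and require (2) only for each fixed $R$, as in [13].

**THEOREM 2.** *Suppose that a procedure of range $m_n$ satisfies (2) for every member of $\mathcal N_p$. Then $\kappa_n=O(\log n)$, and there is a $c>0$ such that*

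$$\log m_n\ge c\,\kappa_n\log\left(2+\frac{\log n}{\kappa_n}\right)\tag{4}$$

*for all large $n$ with $\kappa_n\ge1/c$.*

In particular, if the range is at most a power of $\log n$, then $\kappa_n$ is bounded. By (3) the strip is then wider than $\psi_n$ by a factor of order at least $(\log n)^{1/(2p+1)}$. A strip of width $O(\psi_n)$ obeying (2) needs a range of at least a positive power of $n$.

For $p\le2$ the bound (4) has the right order. To attain it we keep Major's polygon and change only the normalization.

**THEOREM 3.** *Let $p\le2$ and $\kappa_n\le k_n$, where $k_n\to\infty$ and $k_n=o(\log n)$. There is a statistic $S_n$ such that the procedure $(\bar R_n,S_n)$ satisfies (2) uniformly on $\mathcal M_p$ and has range $m_n$ with*

$$\log m_n=O\left(k_n\log\frac{\log n}{k_n}\right).$$

*The construction uses $K$, but not $f$, $\sigma$ or the law of the errors.*

Thus, if $p\le2$, $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$, the least range compatible with (2) satisfies

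$$\log m_n\asymp\kappa_n\log(\log n/\kappa_n).$$

For example, at the endpoints excluded in [13], namely $a_n\sim n^{1/3}$ for $p=1$ and $a_n\sim n^{1/5}$ for $p=2$, the law (2) can still be achieved. The least range there has $\log m_n\asymp\sqrt{\log n}\,\log\log n$.

Two borderline questions are not settled here. We do not decide whether (2) can be achieved when $\kappa_n\asymp\log n$. For $p\le2$, $\kappa_n\asymp1$ and uniform convergence, we show only that range $O(\log n)$ is too short and that any range growing faster than all powers of $\log n$ suffices.

Later work on the maximal deviation, for instance [4], [5] and [8], undersmooths, corrects the bias by means of further smoothness, or adds a bound for the bias to the width. The lower bounds for estimation in the supremum norm ([14], [11], [7]) and for honest confidence bands (see [10]) have order $\psi_n$. Conservative strips of bounded range attain that order, so these bounds cannot detect the extra factor in (3). Derumigny and Schmidt-Hieber [6] prove a trade-off between bias and variance for arbitrary estimators. However, (2) does not force the bias to be negligible, as Theorem 3 shows. I know of no earlier lower bound of the kind given in Theorems 1 and 2.

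Several ideas below are borrowed. Priors with matching moments and unbiased estimators of approximating polynomials come from [12] and [3]. Calibrating a width from the biases at many points appears in [9] and [1], where the aim is coverage at most points or on average. Lemma 2 is related to the anti-concentration inequality of [5]. The converse part of Theorem 1 is essentially Major's argument.

The proofs rest on four lemmas. We write $a,m,\kappa$ for $a_n,m_n,\kappa_n$, and put $u=u_n(0)$ and $v=\sqrt{8\log n}$. The letters $C,c$ denote positive constants that may change from line to line.

The first lemma gives two priors that produce nearly the same data, although one posterior reaches a little further than the other.

**LEMMA 1.** *Let $k$ be an integer with $2\le k\le v^2$. There are probability densities $q_0,q_1$ on $[-3,3]$ with the following property. Let $0<d\le k/(40v)$, $|z|\le4v$ and $\ell(\theta)=\exp(\theta dz-\theta^2d^2/2)$. Then*

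$$\left|\frac{\int\ell q_0}{\int\ell q_1}-1\right|\le\frac12\left(\frac wv\right)^k,\qquad w=\max(\sqrt k,|z|/4).\tag{5}$$

*Moreover, let $\Pi_i$ be the probability measure with density proportional to $\ell q_i$. For an absolute constant $c_0\in(0,1)$ and all $t$,*

$$\Pi_1(\theta>t+1/k)\ge c_0\Pi_0(\theta>t),\qquad \Pi_1(\theta<t-1/k)\ge c_0\Pi_0(\theta<t).\tag{6}$$

PROOF OF LEMMA 1. Let $q_1$ be proportional to $e^{-20k(|\theta|-1)_+}$ on $[-3,3]$. Its value on $[-1,1]$ lies between $1/6$ and $1/2$, and its mass outside $[-2,2]$ is at most $e^{-20k}$. With the Legendre polynomials $P_r$ put

$$h(\theta)=1_{[-1,1]}(\theta)\sum_{r=0}^k\left(r+\tfrac12\right)P_r(\theta)\int_{2<|t|\le3}P_r(t)q_1(t)\,dt,\qquad q_0=q_11_{[-2,2]}+h.$$

By orthogonality, $q_0$ and $q_1$ have the same moments of orders $0,\dots,k$. Since $|P_r|\le1$ on $[-1,1]$ and $|P_r|\le6^r$ on $[-3,3]$, we have $|h|\le e^{-17k}$. Hence $0\le q_0\le2q_1$ and $\int|q_0-q_1|\le e^{-16k}$.

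On $[-3,3]$ we have $|(\log\ell)'|\le4dv+3d^2\le k$, so $\ell\ge e^{-3k}$ there. On the complex circle $|\theta|=6v/w$,

$$|\theta dz-\theta^2d^2/2|\le24dv+18d^2v^2/w^2\le k.$$

Since $w\le v$, Cauchy's estimates show that on $[-3,3]$ the function $\ell$ differs from its Taylor polynomial of degree $k$ by at most $e^k(w/v)^k$. The left side of (5) is therefore at most $e^{3k-16k+k}(w/v)^k$, which proves (5).

The density $q_0$ vanishes outside $[-2,2]$, and on that interval

$$(\ell q_1)(\theta\pm1/k)\ge e^{-21}(\ell q_1)(\theta)\ge\tfrac12e^{-21}(\ell q_0)(\theta).$$

By (5), $\int\ell q_0\ge\frac12\int\ell q_1$. This gives (6) with $c_0=e^{-21}/4$. ∎

Both lower bounds use the following perturbations. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(x-j)=1$. For a fixed integer $B\ge1$ and an amplitude $A>0$ put

$$b=Ba,\qquad\chi_j(x)=\chi(bx-j),\qquad R_\theta=A\sum_{j=0}^b\theta_j\chi_j.$$

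If all $|\theta_j|\le3$, then $\|R_\theta\|_{(p)}\le CAb^p$. At every point of $[0,1]$ some $\chi_j$ is at least $1/2$. The $\chi_j$ with even $j$ have non-overlapping supports, and so do those with odd $j$. For uniform design, binomial tail bounds show that with probability tending to 1

$$0<d_j^2:=A^2\sum_i\chi_j(\eta_i)^2\le3A^2n/b\quad\text{for all }j.\tag{7}$$

The next lemma says that a slight widening cannot turn a strip that usually fails into one that almost always succeeds.

**LEMMA 2.** *Let the design be uniform and the errors standard normal. Let $k$ be an integer with*

$$2\le k\le v^2,\qquad5Bm\le(v^2/k)^{k/2},\tag{8}$$

*and put*

$$A=\frac{k}{40v}\sqrt{\frac b{3n}},\qquad\Delta=\frac1{400}\sqrt{\frac b{n\log n}}.$$

*Let $L(x),U(x)$ be statistics of range $m$. Denote by $E(s)$ the event that $R(x)<L(x)-s$ or $R(x)>U(x)+s$ for some $x$. Then for every continuous $R_0$*

$$\inf_RP_R(E(0))\le C_1\sup_RP_R(E(\Delta))+o(1),$$

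*where $R$ runs over the functions $R_0+R_\theta$ with all $|\theta_j|\le3$. The constant $C_1$ is absolute, and the term $o(1)$ depends only on $n$ and $b$.*

PROOF OF LEMMA 2. Condition on a design satisfying (7), so that $d_j\le k/(40v)$. Under $P_0$ let all the $\theta_j$ be independent with density $q_0$. Call $x$ *even* if $\chi_j(x)\ge1/2$ for some even $j$. We bound the $P_0$-probability that $R$ leaves $[L,U]$ at an even point. The remaining points are handled by exchanging the parities.

Under $P_1$ let the even coefficients have density $q_1$ instead. Condition also on the odd coefficients, which have the same law under both measures. The likelihood of the even coefficients is then the product of the factors

$$\ell_j(\theta_j)=\exp(\theta_jd_jz_j-\theta_j^2d_j^2/2).$$

Here the statistic $z_j$ equals $\theta_jd_j+Z_j$, with independent standard normal $Z_j$.

Cover $[0,1]$ by consecutive intervals $I$ of length $(Bm+2)/b$. Let $J_I$ be the set of even $j$ for which the support of $\chi_j$ comes within $m/a$ of $I$. These supports lie in $I$ and the two adjacent intervals of the same length, so $|J_I|\le5Bm$. Let $\omega_I$ be the responses observed in these supports. They determine $L$ and $U$ on $I$.

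First we compare the two laws of $\omega_I$. Write $\|z\|_k=(\sum_{j\in J_I}|z_j|^k)^{1/k}$. By (8),

$$E\|Z\|_k\le|J_I|^{1/k}\sqrt k\le v,\qquad\|z-Z\|_k\le v.$$

This norm is 1-Lipschitz for the Euclidean distance. Gaussian concentration therefore gives

$$P_0(\|z\|_k>4v)\le e^{-v^2/2}=n^{-4}.$$

On the event $\|z\|_k\le4v$, by (5) and (8), the density of $\omega_I$ under $P_0$ with respect to $P_1$ is at most

$$\exp\left(\frac12|J_I|\left(\frac k{v^2}\right)^{k/2}+\frac12\left(\frac{\|z\|_k}{4v}\right)^k\right)\le e.\tag{9}$$

Next we compare the posteriors on the same event. Given $\omega_I$, the $\theta_j$ with $j\in J_I$ are independent, and their laws are as in Lemma 1. The function $R$ leaves $[L,U]$ somewhere on $I\cap\{\chi_j\ge1/2\}$ exactly when $\theta_j<t_j^-$ or $\theta_j>t_j^+$, where $t_j^\pm\in[-\infty,\infty]$ are determined by $\omega_I$. If $\theta_j<t_j^--1/k$ or $\theta_j>t_j^++1/k$, then $R$ leaves the strip by more than $A/(2k)\ge\Delta$.

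Let $x_j$ be the posterior probability of the former event under $P_0$. By (6), the latter event has posterior probability at least $c_0x_j/2$ under $P_1$. By concavity in $s$,

$$1-\prod_j(1-sx_j)\ge s\Big(1-\prod_j(1-x_j)\Big),\qquad0\le s\le1.$$

Let $E_I(s)$ be defined like $E(s)$, using only the even points of $I$. Combining the last inequality with (9), we obtain

$$P_0(E_I(0))\le\frac{2e}{c_0}P_1(E_I(\Delta))+n^{-4}.$$

Finally, divide the intervals into four classes according to their index modulo 4. Within a class the events $E_I(\Delta)$ are independent under $P_1$, so their union has probability at least $\frac12\min(1,\sum P_1(E_I(\Delta)))$. Consequently, for each class,

$$P_0\Big(\bigcup E_I(0)\Big)\le\frac{4e}{c_0}P_1(E(\Delta))+bn^{-4}.$$

Sum over the classes, remove the conditioning, and add the bound for the other parity. An average over a prior lies between the infimum and the supremum over $R$, so the lemma follows. ∎

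The remaining two lemmas serve the upper bounds. In them $p\le2$, and all estimates are uniform over $\mathcal M_p$ and over the cells.

Let cell $j$ have midpoint $x_j$ and contain $N_j$ observations with mean response $\bar\xi_j$. Put

$$s_j=\sigma(x_j)\sqrt{\frac a{nf(x_j)}},\qquad e_j=\frac{\bar\xi_j-R(x_j)}{s_j},\qquad\mu_j=\frac{E(\xi\mid\eta\in\text{cell }j)-R(x_j)}{s_j}.$$

For a subinterval $J$ of the cell centered at $x_j$, Taylor's formula and the bounds on $f$ and $f'$ give

$$|E(\xi\mid\eta\in J)-R(x_j)|\le C|J|^p.\tag{10}$$

In particular $|\mu_j|\le C\kappa/u$.

For a small $\delta>0$, with probability tending to 1 every $N_j$ equals $nf(x_j)/a$ up to a relative error $n^{-2\delta}$. In the upper bounds we always condition on the cell labels of the observations and assume that they have this property. Different cells are then independent, and the observations within a cell are independent and identically distributed.

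Let $\hat s_j$ be the empirical standard deviation in cell $j$, divided by $\sqrt{N_j}$. The conditional moments of each order are bounded, so Rosenthal's and Markov's inequalities give, for small $\delta$ and large $n$,

$$P(|\hat s_j/s_j-1|>n^{-\delta})\le n^{-2}.\tag{11}$$

**LEMMA 3.** *Let $\kappa=o(\log n)$ and $g(t,\mu)=e^{-\mu^2/2}\cosh(t\mu)$. For $t=(1+o(1))u$,*

$$P(|e_j|>t)=\frac{1+o(1)}{a\sqrt\pi}\,e^{(u^2-t^2)/2}g(t,\mu_j).\tag{12}$$

*Suppose further that $S_n$ is linear between the midpoints and constant on the two end pieces, and that $\max_j|S_n(x_j)/s_j-1|\to0$ in probability. Then for $T_n=\bar R_n$ the probability in (2) changes by $o(1)$ when the supremum is restricted to the midpoints.*

PROOF OF LEMMA 3. We use Cramér's theorem in the form of [13, Lemma 1]. For a triangular array of standardized variables, independent and identically distributed within rows and with a uniformly bounded exponential moment, the sum of $N$ terms exceeds $x\sqrt N$ with probability $(1+o(1))(1-\Phi(x))$ when $0\le x=o(N^{1/6})$. Here $\Phi$ is the standard normal distribution function.

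The variable $e_j$ has mean $\mu_j=o(u)$ and variance $1+O(n^{-\delta})$. Formula (12) therefore follows from

$$1-\Phi(x)\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}},\qquad\frac{2e^{-u^2/2}}{u\sqrt{2\pi}}\sim\frac1{a\sqrt\pi}.$$

In the same way $P(|e_j|>0.8u)=a^{-0.64+o(1)}$. Hence, with probability tending to 1, no two neighbouring cells both have $|e_j|>0.8u$.

Suppose this is so, and that $R$ lies in the strip at every midpoint. Then at one of any two neighbouring midpoints it does so with a margin of at least $cu\sqrt{a/n}$. At $x=(1-s)x_j+sx_{j+1}$ the chord of $R$ therefore has a margin of at least $cs(1-s)u\sqrt{a/n}$. The function $R$ differs from its chord by at most $Cs(1-s)a^{-p}$, and $a^{-p}=o(u\sqrt{a/n})$. Thus $R$ stays in the strip between the midpoints.

On the first end piece the error is at most $C(|e_1|+|e_2|)\sqrt{a/n}+Ca^{-p}=o_P(u\sqrt{a/n})$. The other end is the same. ∎

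By (12), the bias affects the tail only through $g(t,\mu_j)$. We now estimate this quantity almost without bias. The variance is large, and its size determines the range.

**LEMMA 4.** *Let $k=k_n$ be as in Theorem 3. Put $\Lambda=k\log(\log n/k)$ and $\bar\mu=C_0k/u$, where $C_0$ is a sufficiently large constant. There are statistics $\hat g_j(t)$, computed from cell $j$, with the following property. After they are set equal to zero on an event determined by that cell and of probability at most $n^{-2}$,*

$$E\hat g_j(t)=(1+o(1))g(t,\mu_j),\qquad E\hat g_j(t)^2\le e^{C\Lambda}\tag{13}$$

*uniformly for $|t-u|\le\bar\mu$.*

PROOF OF LEMMA 4. Put $l_*=\lceil2\log_2k\rceil$. For $0\le l\le l_*$ let $J_l$ be the interval of length $2^{-l}/a$ centered at $x_j$, and let $\gamma_l=E(\xi\mid\eta\in J_l)$. For $1\le l\le l_*$ put

$$r_l=\lceil12C_0k2^{-l}+\sqrt k\,\rceil.$$

Then $\sum_l l\,r_l\le Ck$.

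Estimate the standard deviation from the first half of the observations of the cell, and divide it by $\sqrt{N_j}$ to obtain $\tilde s$. This statistic also satisfies (11), and the exceptional event of the lemma is $\{|\tilde s/s_j-1|>n^{-\delta}\}$.

From the second half form disjoint groups: for each $l\ge1$, take $r_l$ pairs of groups, each group of size $\lfloor N_j/(2^{l+2}r_l)\rfloor$. For the $r$-th pair, average the responses of the first group over $J_{l-1}$, subtract the average of the second group over $J_l$, and divide by $\tilde s$. Call the result $Y_{l,r}$. With the standard normal density $\varphi$ define

$$W(z)=\prod_{l=1}^{l_*}\sum_{r=0}^{r_l}\frac{z^r}{r!}Y_{l,1}\cdots Y_{l,r},\qquad \hat g_j(t)=\frac12\int\big[W(t+\mathrm iy)+W(-t+\mathrm iy)\big]\varphi(y)\,dy.$$

This is a real number. If $\tilde s=0$ or one of the averages is empty, put $\hat g_j=0$.

Condition on a non-exceptional value of $\tilde s$ and on no average being empty. The event excluded has probability $o(1)$, and $\hat g_j$ is zero on it, so it suffices to prove (13) conditionally. The $Y_{l,r}$ are now independent, with means $\nu_l=(\gamma_{l-1}-\gamma_l)/\tilde s$. By (10), for large $C_0$,

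$$|\mu_j|\le\bar\mu,\qquad|\nu_l|\le2^{-l}\bar\mu,\qquad\nu:=\sum_l\nu_l=\mu_j+o(1/u).\tag{14}$$

The number of terms in an average at level $l$ is a binomial variable with mean at least $cN_j4^{-l}/r_l$, conditioned to be positive. Hence $\operatorname{Var}Y_{l,r}\le C4^lr_l$. Since $\nu_l^2\le Cr_l$, also $EY_{l,r}^2\le C4^lr_l$.

We first compute the mean. We have $EW(z)=e^{z\nu}H(z)$, where

$$H(z)=\prod_l\left(e^{-z\nu_l}\sum_{r\le r_l}\frac{(z\nu_l)^r}{r!}\right),\qquad|H(z)|\le e^{2\bar\mu|z|}.$$

Shifting the line of integration gives

$$\int EW(\pm t+\mathrm iy)\varphi(y)\,dy=e^{\pm t\nu-\nu^2/2}\int H(\pm t-\nu+\mathrm iy)\varphi(y)\,dy.\tag{15}$$

The $l$-th factor of $H(z)$ differs from 1 by at most $e^{4|z\nu_l|-r_l}$. For $|z|\le3u$ this is at most $e^{-\sqrt k}$. Thus on the right of (15) we have $H=1+o(1)$ when $|y|\le u$. When $|y|>u$ we have $|H|\le e^{6\bar\mu|y|}\le e^{y^2/4}$, because $\bar\mu=o(u)$. The last integral in (15) therefore tends to 1. It follows that $E\hat g_j(t)=(1+o(1))g(t,\nu)$, and by (14) we may replace $\nu$ by $\mu_j$.

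For the second moment we use $\sum_{r\le N}x^r/r!\le e^N(1+x/N)^N$, valid for $x\ge0$. By independence and Minkowski's inequality, for $z=\pm t+\mathrm iy$,

$$\big(E|W(z)|^2\big)^{1/2}\le\prod_l\left(e+\frac{C2^l|z|}{\sqrt{r_l}}\right)^{r_l}\le\prod_l\left(\frac{C4^l(u+|y|)}{\sqrt k}\right)^{r_l}\le\left(\frac{C(u+|y|)}{\sqrt k}\right)^{Ck}.$$

Since $k=o(u^2)$, integration against $\varphi$ gives $(E\hat g_j(t)^2)^{1/2}\le(Cu/\sqrt k)^{Ck}\le e^{C\Lambda}$. ∎

PROOF OF THEOREM 1. Suppose that $\kappa\ge\kappa_0>0$ along a subsequence, to which we restrict $n$. We show that a small, rapidly oscillating perturbation of $R=0$ changes the law of the maximal deviation more than a procedure of short range can compensate.

For a response vector $\boldsymbol\xi$ put

$$D(R;\boldsymbol\xi)=2u\left(\sup_x\frac{|T_n(x)-R(x)|}{S_n(x)}-u\right).$$

Since $u_n(y)=u+(y+o(1))/(2u)$, the law of $D(R;\boldsymbol\xi)$ under $P_R$ tends to $G$, uniformly on $\mathcal N_p$.

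Let the $\theta_j$ be independent and uniform on $[-1,1]$, and let $A=\tau\sqrt{a/(n\log n)}$. We shall first choose $B$ large and then $\tau$ small. The constants below depend on neither. Since $\|R_\theta\|_{(p)}\le C\tau B^p/\kappa_0$, every $R_\theta$ belongs to the class when $\tau$ is small.

Let $\Psi$ be a smooth nondecreasing function whose derivative has compact support. Put

$$F(\theta,\boldsymbol\xi)=\Psi(D(R_\theta;\boldsymbol\xi)),\qquad h(t)=E_tF(\theta,\boldsymbol\xi),$$

where under $E_t$ the responses are $\xi_i=tR_\theta(\eta_i)+\varepsilon_i$. By uniformity,

$$h(1)\to\int\Psi\,dG.\tag{16}$$

We first bound $h(0)$ from below. For $t=0$ the data are independent of $\theta$. Fix the data and a point $x$. Then $D(R_\theta;\boldsymbol\xi)\ge y_x+V_x$, where

$$y_x=2u\big(|T_n(x)|/S_n(x)-u\big),\qquad V_x=\pm2uR_\theta(x)/S_n(x),$$

and the sign is determined by $T_n(x)$. As a function of $\theta$, the variable $V_x$ has mean zero. By (1), $|V_x|\le C\tau$, and its variance lies between $2c_1\tau^2$ and $2c_2\tau^2$ for some constants $c_1,c_2>0$. Put $\Psi_*=c_1(\Psi'')_+-c_2(\Psi'')_-$. By Taylor's formula, the mean of $F$ over $\theta$ is at least

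$$\Psi(y_x)+\tau^2\Psi_*(y_x)-C\tau^3\sup|\Psi'''|.$$

Choose $\Psi$ with $\Psi''(y)=\chi(y)-\chi(y-y_*)$, where $y_*$ is so large that $c_3=\int\Psi_*\,dG>0$. Let $y_x$ approach its supremum $D(0;\boldsymbol\xi)$, and apply (2) at $R=0$. We obtain

$$\liminf h(0)\ge\int\Psi\,dG+c_3\tau^2-C\tau^3.\tag{17}$$

Next we bound $h'(t)$, conditionally on a design satisfying (7). Then $d_j^2\le d^2:=3\tau^2/(B\log n)$. Put $X_j=A\sum_i\chi_j(\eta_i)\varepsilon_i$, a centered normal variable with variance $d_j^2$. Differentiating the normal likelihood once or twice in the $j$-th coefficient multiplies it by $X_j$ or $X_j^2-d_j^2$, respectively. For a Lipschitz function $\phi$ we have $E\theta_j\phi(\theta_j)=Ew_j\phi'(\theta_j)$, with $w_j=(1-\theta_j^2)/2$. Therefore

$$h'(t)=E_t\sum_j\theta_jX_jF=E_t\sum_jw_jX_j\,\partial_jF+t\,E_t\Big[F\sum_jw_j(X_j^2-d_j^2)\Big],\tag{18}$$

where $\partial_j$ is the derivative in $\theta_j$ with $\boldsymbol\xi$ held fixed.

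The function $F$ is $C\tau$-Lipschitz in $\theta$ for the maximum norm, so $\sum_j|\partial_jF|\le C\tau$ almost everywhere. The first term on the right of (18) is thus bounded in absolute value by

$$C\tau E\max_j|X_j|\le C\tau d\sqrt{\log n}\le C\tau^2/\sqrt B.$$

The range enters through the second term. Divide the indices $j$ into consecutive runs $I$ of length $N=\lceil Bm\rceil+2$, the last possibly shorter, and put

$$Y_I=\sum_{j\in I}w_j(X_j^2-d_j^2).$$

Define $F_I$ like $F$, but omit from the supremum all points within $m/a$ of the supports of the $\chi_j$, $j\in I$. Given $\theta$, the variable $Y_I$ has mean zero and is independent of $F_I$.

The omitted sets of two runs are disjoint if the runs are at least three apart. In that case one of the two restricted suprema equals the full supremum. Hence $F_I\ne F$ for at most three runs, and

$$\Big|E_tF\sum_IY_I\Big|=\Big|E_t\sum_I(F-F_I)Y_I\Big|\le CE\max_I|Y_I|.$$

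The $X_j$ of a given parity are independent. Bernstein's inequality for sums of centered $\chi^2$ variables, together with $N\le CB\log n$, gives

$$E\max_I|Y_I|\le Cd^2\big(\sqrt{N\log n}+\log n\big)\le C\tau^2/\sqrt B.$$

Integrating (18) and averaging over the design, we get $|h(1)-h(0)|\le C\tau^2/\sqrt B+o(1)$. Together with (16) and (17) this yields $c_3\le C\tau+C/\sqrt B$, which is false for large $B$ and small $\tau$. Thus $\kappa_n\to0$.

For the converse, let $S_n(x_j)=\hat s_j$ and interpolate as in Lemma 3. Now $\mu_j=o(1/u)$, so (12) gives

$$P\big(|e_j|>u_n(y)+o(1/u)\big)=(1+o(1))\frac{e^{-y/2}}{a\sqrt\pi}.$$

The independence of the cells, (11) and Lemma 3 give (2). ∎

PROOF OF THEOREM 2. Let $M_n$ denote the supremum in (2). Choose $y_0<y_1$ with $G(y_0)<1/2$ and $1-G(y_1)<1/(4C_1)$. For each $N$ consider the set of functions with $\|R\|_{(p)}\le K$ such that

$$P_R(M_n\ge u_n(y_0))\ge\frac12,\qquad P_R(M_n>u_n(y_1))\le\frac1{4C_1}\qquad\text{for all }n\ge N.\tag{19}$$

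For fixed $n$, the measure $P_R$ is continuous in $R$ in total variation, and by (1) $M_n$ is Lipschitz in $R$. These sets are therefore closed in $C^p$. By assumption they cover the ball of radius $K$. By Baire's theorem, one of them contains a ball $\|R-R_0\|_{(p)}\le\gamma$ with $\gamma>0$.

Take $L=T_n-u_n(y_0-1)S_n$ and $U=T_n+u_n(y_0-1)S_n$. By (1),

$$\big(u_n(y_1)-u_n(y_0-1)\big)S_n(x)\le C\sqrt{\frac a{n\log n}}.$$

Fix $B$ so large that the right side is at most the number $\Delta$ of Lemma 2. On the ball around $R_0$, (19) then gives

$$P_R(E(0))\ge\tfrac12,\qquad P_R(E(\Delta))\le\frac1{4C_1}.$$

The perturbations in Lemma 2 satisfy $\|R_\theta\|_{(p)}\le CkB^{p+1/2}/\kappa$. This is at most $\gamma$ whenever $k\le c_4\kappa$, for a suitable $c_4\in(0,1]$. For such $k$ and large $n$ the conclusion of Lemma 2 fails, so (8) must fail. Thus, for all large $n$,

$$5Bm>(v^2/k)^{k/2}\qquad\text{for every integer }k\text{ with }2\le k\le\min(c_4\kappa,v^2).\tag{20}$$

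If $c_4\kappa\ge2\log n$, we could take $k=\lfloor2\log n\rfloor$ and obtain $5Bm>2^k\ge n^{2\log2}/2$. This is impossible for large $n$, because $m\le n$. Hence $c_4\kappa<2\log n$, which is the first assertion.

Now take $k=\lfloor c_4\kappa\rfloor$. Then

$$v^2/k\ge\max(4,\,8\log n/\kappa)\ge2+\log n/\kappa.$$

If $\kappa$ is so large that $2^{k/4}\ge5B$, then (20) gives $\log m\ge\frac k4\log(2+\log n/\kappa)$. This proves (4). ∎

PROOF OF THEOREM 3. Let $M=\lceil e^{C_2\Lambda}\rceil$, with a large constant $C_2$. Since $k=o(\log n)$, we have $M=n^{o(1)}$. Divide the cells into blocks $I$ of between $M$ and $2M$ consecutive cells, and put

$$Q_I(t)=\frac{e^{(u^2-t^2)/2}}{|I|}\sum_{j\in I}g(t,\mu_j).$$

This is the average of the functions $\exp\big((u^2-(t\pm\mu_j)^2)/2\big)$ over $j\in I$ and both signs. Since $|\mu_j|\le\bar\mu=o(u)$, the equation $Q_I(t)=1$ has a root $t_I\in[u-\bar\mu,u+\bar\mu]$, and

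$$(\log Q_I)'(t)=-(1+o(1))u\qquad\text{for }|t-u|\le2\bar\mu.\tag{21}$$

The number $t_I$ is the level that should replace $u$ in the block $I$. Indeed, let $y_n\to y$. By (12) and (21),

$$\sum_I\sum_{j\in I}P\left(|e_j|>t_I+\frac{y_n}{2u}\right)\to\frac{e^{-y/2}}{\sqrt\pi},$$

and each term is at most $e^{Ck}/a=o(1)$. By independence,

$$P\left(|e_j|\le t_I+\frac{y_n}{2u}\ \text{ for all }I\text{ and all }j\in I\right)\to G(y).\tag{22}$$

It remains to estimate $t_I$. Let $\Gamma$ be a grid in $[u-\bar\mu,u+\bar\mu]$ with mesh at most $1/(ku)$ and $O(k^2)$ points. For $j\in I$ put

$$\hat Q_j(t)=\frac{e^{(u^2-t^2)/2}}{|I|}\sum_{i\in I,\ i\ne j}\hat g_i(t).$$

Let $\hat t_j$ be the first point of $\Gamma$ at which $|\hat Q_j-1|$ is least. Define

$$S_n(x_j)=\hat s_j\,\hat t_j/u,$$

interpolate as in Lemma 3, and truncate so that (1) holds. For large $C_*$ the truncation is inactive with probability tending to 1. The range is at most $4M+2$, as required.

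Setting the $\hat g_i$ equal to zero on the exceptional events of Lemma 4 changes the procedure with probability at most $an^{-2}$. We may therefore use (13). For $t\in\Gamma$ we have $e^{-Ck}\le g(t,\mu_i)\le e^{Ck}$, and $k\le\Lambda$ for large $n$. Hence

$$E\frac{\hat Q_j(t)}{Q_I(t)}=1+o(1),\qquad\operatorname{Var}\frac{\hat Q_j(t)}{Q_I(t)}\le\frac{e^{C\Lambda}}M.$$

Call cell $j$ *bad* if this ratio differs from its mean by more than $1/k$ at some $t\in\Gamma$. For large $C_2$, Chebyshev's inequality gives $P(j\text{ is bad})\le M^{-1/2}$.

If $j$ is not bad, then $\hat Q_j=1+o(1)$ at the grid point nearest to $t_I$. It follows that $Q_I(\hat t_j)=1+o(1)$, and by (21), $\hat t_j=t_I+o(1/u)$.

Bad cells may occur, but they do not affect the limit. Cell $j$ was left out of $\hat Q_j$, so the event that $j$ is bad is independent of $e_j$. By (12),

$$\sum_jP\big(j\text{ is bad and }|e_j|>u-2\bar\mu\big)\le a\cdot M^{-1/2}\cdot\frac{e^{Ck}}a\to0.\tag{23}$$

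Outside the events in (11), $R(x_j)$ lies in the strip exactly when $|e_j|$ is at most

$$u_n(y)\frac{S_n(x_j)}{s_j}=\hat t_j+\frac{y+o(1)}{2u}.$$

For cells that are not bad, this threshold is $t_I+(y+o(1))/(2u)$. For every cell, both this threshold and the one in (22) exceed $u-2\bar\mu$ when $n$ is large, because $k\to\infty$. By (23), with probability tending to 1 no bad cell exceeds either of them.

Up to an event of probability $o(1)$, the event that $R$ lies in the strip at all midpoints is thus enclosed between two events of the form (22). Its probability tends to $G(y)$, and Lemma 3 completes the proof. ∎

#### LITERATURE

[1] ARMSTRONG, T. B., KOLESÁR, M. and PLAGBORG-MØLLER, M.: Robust empirical Bayes confidence intervals, *Econometrica* **90** (2022) 2567–2602.

[2] BICKEL, P. J. and ROSENBLATT, M.: On some global measures of the deviations of density function estimates, *Ann. Statist.* **1** (1973) 1071–1095.

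[3] CAI, T. T. and LOW, M. G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.* **39** (2011) 1012–1041.

[4] CATTANEO, M. D., FARRELL, M. H. and FENG, Y.: Large sample properties of partitioning-based series estimators, *Ann. Statist.* **48** (2020) 1718–1741.

[5] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K.: Anti-concentration and honest, adaptive confidence bands, *Ann. Statist.* **42** (2014) 1787–1818.

[6] DERUMIGNY, A. and SCHMIDT-HIEBER, J.: On lower bounds for the bias-variance trade-off, *Ann. Statist.* **51** (2023) 1510–1533.

[7] GAÏFFAS, S.: Sharp estimation in sup norm with random design, arXiv:math/0509634.

[8] GINÉ, E. and NICKL, R.: Confidence bands in density estimation, *Ann. Statist.* **38** (2010) 1122–1170.

[9] HALL, P. and HOROWITZ, J.: A simple bootstrap method for constructing nonparametric confidence bands for functions, *Ann. Statist.* **41** (2013) 1892–1921.

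[10] HOFFMANN, M. and NICKL, R.: On adaptive inference and confidence bands, *Ann. Statist.* **39** (2011) 2383–2409.

[11] KOROSTELEV, A. P.: An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Teor. Veroyatnost. i Primenen.* **38** (1993) 875–882.

[12] LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V.: On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* **113** (1999) 221–253.

[13] MAJOR, P.: On a non-parametric estimation of the regression function, *Studia Sci. Math. Hungar.* **8** (1973) 347–361.

[14] STONE, C. J.: Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10** (1982) 1040–1053.
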